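\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\wkmeans}{\mathsf{wkmeans}}
\newcommand{\wgrid}{w_{\mathsf{grid}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Rk-means: A Short Proof without Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Rk-means algorithm clusters relational data by clustering blocks of
coordinates separately and then clustering the weighted grid of the resulting
centroids. Curtin, Moseley, Ngo, Nguyen, Olteanu and Schleich used optimal
transport to show that subroutines with ratios $\alpha$ and $\gamma$ give an
overall ratio of $(\sqrt\alpha+\sqrt\gamma+\sqrt{\alpha\gamma})^2$. We prove this
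theorem in a few lines by comparing every call of a subroutine with one fixed
matrix. The only outside fact needed is the Euclidean triangle inequality.
Appending a column extends the proof to penalties on the centroids, where the
ratio for exact subroutines improves from $10$ to $9$. A planar example shows
that $9$ is best possible.
\end{abstract}

\maketitle

\section{Introduction}

Data to be clustered are often spread over several tables, whose join may be far
larger than the tables themselves. For example, pairing $p$ products with $s$
stores turns $p+s$ records into a data matrix with $ps$ rows. The Rk-means
algorithm of Curtin et al.~\cite{Rk} never builds this matrix. It clusters each
block of features on its own, rounds the data to the product of the centroid
sets, called the \emph{grid coreset}, and clusters the rounded data. The main
theorem of~\cite{Rk}, Theorem~3.4 there, says that only a constant factor is
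lost.

This paper aims to simplify the proof of that theorem. The original proof
regards the data, the coreset and the solutions as probability measures. A
measure does not record which data point went where, so every comparison of two
measures involves an optimization over couplings, and these couplings must then
be projected and composed. We keep the record instead. Each object becomes a
matrix with one row per data point, and two objects are compared by subtracting
them. The matrices occur only in the analysis, and the algorithm is unchanged.

This has three benefits. First, the theorem reduces to one observation: a matrix
with at most $k$ distinct rows has at most $k$ distinct rows in each block of
columns, so it is a valid competitor in every call that the algorithm makes.
Second, the regularized algorithm needs no separate calculation, and its ratio
improves. Finally, the proof shows what a worst case must look like, namely four
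nearly collinear matrices. Section~\ref{sec:tight} constructs one.

\section{Background and related work}

\subsection{Background on the original analysis}
The proof in~\cite[Section~3]{Rk} rests on four facts about the Wasserstein
distance $\mathsf W_2$:
\begin{itemize}
\item[(1)] weighted $k$-means is minimization of $\mathsf W_2$ over measures
with $k$ atoms;
\item[(2)] rounding to the grid is an optimal transport plan;
\item[(3)] $\mathsf W_2^2$ is at least the sum of its values on the block
marginals;
\item[(4)] $\mathsf W_2$ obeys the triangle inequality, whose usual proof
combines the gluing lemma with Minkowski's inequality~\cite{Villani}.
\end{itemize}
We use none of these. Lemma~\ref{lmm:call} takes the place of (1), and (2) is not
needed. In place of (3) we split a sum of squares by columns, and in place of
(4) we use the ordinary triangle inequality. The closing arithmetic is the same
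as in~\cite[Proposition~3.3(a)]{Rk}. The simplification lies in what is needed
to reach it and to justify it.

\subsection{Coresets for clustering}
Reclustering weighted centers, and bounding the loss with two triangle
inequalities, goes back at least to Guha et al.~\cite{Guha}. The grid
construction was used before~\cite{Rk} by Ding, Liu, Huang and Li~\cite{Ding},
who obtained a $(9+\varepsilon)$-approximation for data whose coordinates are
divided among machines; see the accounts in~\cite{Chen,Li}. As we recall it,
their analysis is also elementary, and proceeds by expanding the squared
distances and estimating the cross terms. We have not rechecked it, so our
step-by-step comparison is with~\cite{Rk} only. Later relational
algorithms~\cite{Moseley,Chen,ES} build different coresets.

\subsection{Other related work}
The view of $k$-means as matrix approximation in the Frobenius norm is standard
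in dimensionality reduction~\cite{BZD,Cohen}. The form we use, approximate
projection onto the matrices with at most $k$ distinct rows, appears for
instance in Zhou and Amini~\cite[Section~3.3]{ZA}. Compositions of projections
are likewise known to be quasi-optimal in low-rank
approximation~\cite[Proposition~2.2]{EKPU}. We claim none of these ideas, only
their use to shorten the analysis of Rk-means.

\section{Rk-means, coresets and matrix approximation}

We begin with the problem and the algorithm. An instance of weighted $k$-means
consists of a finite set $\bm X\subset\R^d$ and positive weights $w(\bm x)$,
scaled to sum to $1$. A set $\bm C$ of centroids has cost
\[
 L(\bm X,\bm C,w)=\sum_{\bm x\in\bm X}w(\bm x)\min_{\bm c\in\bm C}\norm{\bm x-\bm c}^2,
\]
and $\opt(\bm X,w)$ is the least cost of a set of at most $k$ centroids.
Requiring exactly $k$ gives the same optimum, as extra centroids never raise the
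cost. An algorithm has \emph{ratio} $\beta$ if its output always costs at most
$\beta$ times the optimum.

Fix a partition $[d]=S_1\cup\dots\cup S_m$, and write $\bm x_{S_j}$ for the
restriction of $\bm x$ to $S_j$. Algorithm~\ref{alg} calls two weighted
clustering routines, $\wkmeans_1$ and $\wkmeans_2$. Ties are broken arbitrarily,
and grid points of weight zero are ignored.

\begin{algorithm}[ht]
\caption{Rk-means~\cite{Rk}}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=1$ to $m$}
\STATE $\bm X_j\gets\{\bm x_{S_j}:\bm x\in\bm X\}$, with
 $w_j(\bm z)=\sum_{\bm x:\,\bm x_{S_j}=\bm z}w(\bm x)$
\STATE $\bm C_j\gets\wkmeans_1(\bm X_j,w_j,\kappa)$
\ENDFOR
\STATE $\bm G\gets\bm C_1\times\dots\times\bm C_m$; let $g(\bm x)$ be a point of
 $\bm G$ nearest to $\bm x$
\STATE $\wgrid(\bm y)\gets\sum_{\bm x:\,g(\bm x)=\bm y}w(\bm x)$ for $\bm y\in\bm G$
\RETURN $\bm C\gets\wkmeans_2(\bm G,\wgrid,k)$
\end{algorithmic}
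\end{algorithm}

\paragraph{Weighted $k$-means and matrices}
All our matrices have one row $M_{\bm x}$ for each $\bm x\in\bm X$. Let $M^j$
denote the block of columns $S_j$, and put
\[
 \norm{M}^2=\sum_{\bm x\in\bm X}w(\bm x)\norm{M_{\bm x}}^2 .
\]
This is the Euclidean norm after row $\bm x$ is scaled by $\sqrt{w(\bm x)}$. To
\emph{cluster $M$} is to cluster its rows, where row $\bm x$ has weight
$w(\bm x)$ and equal rows are merged by adding their weights.

\begin{lmm}\label{lmm:call}
Cluster $M$ with $t$ centroids by an algorithm of ratio $\beta$, and form
$\widehat M$ by moving each row to a nearest centroid. Then
$\norm{M-\widehat M}^2\le\beta\norm{M-B}^2$ for every matrix $B$ of the same
shape with at most $t$ distinct rows.
\end{lmm}
\begin{proof}
The left side is the cost of the output. The rows of $B$ form a feasible
solution of cost at most $\norm{M-B}^2$.
\end{proof}

\paragraph{Approximation analysis}
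The following is \cite[Theorem~3.4]{Rk}, stated with the weaker hypothesis on
$\kappa$ from Proposition~3.3(a) of that paper.

\begin{thm}\label{thm:main}
Let $\wkmeans_1$ have ratio $\alpha$, let $\wkmeans_2$ have ratio $\gamma$, and
let $\bm C^*$ be an optimal solution. If $\kappa=k$, or more generally if
$\bm C^*$ has at most $\kappa$ distinct restrictions to each $S_j$, then the
output of Rk-means satisfies
\[
 L(\bm X,\bm C,w)\le\bigl(\sqrt\alpha+\sqrt\gamma+\sqrt{\alpha\gamma}\bigr)^2\,\opt(\bm X,w).
\]
For $\alpha=\gamma=1$ the factor is $9$.
\end{thm}
\begin{proof}
Define four matrices by their rows:
\begin{align*}
 A_{\bm x}&=\bm x, & B_{\bm x}&=\text{a point of $\bm C^*$ nearest to }\bm x,\\
 Y_{\bm x}&=g(\bm x), & Z_{\bm x}&=\text{a point of $\bm C$ nearest to }g(\bm x).
\end{align*}
A nearest point of a product set is nearest in each block. So, in the sense of
Lemma~\ref{lmm:call}, the algorithm clusters each $A^j$ to get $Y^j$, and then
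clusters $Y$ to get $Z$. Each $B^j$ has at most $\kappa$ distinct rows, and $B$
has at most $k$. The lemma therefore gives
\begin{equation}\label{eq:calls}
 \norm{A-Y}^2=\sum_j\norm{A^j-Y^j}^2\le\alpha\sum_j\norm{A^j-B^j}^2=\alpha\norm{A-B}^2,
 \qquad
 \norm{Y-Z}^2\le\gamma\norm{Y-B}^2 .
\end{equation}
By \eqref{eq:calls} and two uses of the triangle inequality,
\begin{equation}\label{eq:chain}
\begin{aligned}
 \norm{A-Z}&\le\norm{A-Y}+\sqrt\gamma\,\norm{Y-B}\\
 &\le(1+\sqrt\gamma)\norm{A-Y}+\sqrt\gamma\,\norm{A-B}
 \le\bigl(\sqrt\alpha+\sqrt\gamma+\sqrt{\alpha\gamma}\bigr)\norm{A-B}.
\end{aligned}
\end{equation}
Finally, $L(\bm X,\bm C,w)\le\norm{A-Z}^2$ because the rows of $Z$ lie in
$\bm C$, and $\norm{A-B}^2=\opt(\bm X,w)$.
\end{proof}

For the $\ell_p^p$ objective with $1\le p<\infty$, the same proof applies to the
norm $(\sum_{\bm x}w(\bm x)\norm{M_{\bm x}}_p^p)^{1/p}$. It gives the ratio
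$(\alpha^{1/p}+\gamma^{1/p}+(\alpha\gamma)^{1/p})^p$.

\medskip
\paragraph{Regularized Rk-means}
Let $\Omega_j\ge0$ be a penalty on finite subsets of $\R^{S_j}$, and let
$\Omega(\bm C)=\sum_j\Omega_j(\bm C_{S_j})$, where
$\bm C_{S_j}=\{\bm c_{S_j}:\bm c\in\bm C\}$. In the regularized algorithm, the
$j$th call of $\wkmeans_1$ minimizes $L+\Omega_j$ to within a factor $\alpha$
over sets of at most $\kappa$ centroids. The call of $\wkmeans_2$ minimizes
$L+\Omega$ to within a factor $\gamma$ over sets of at most $k$ centroids. This
covers the $\ell_1$ penalty on the centroids proposed in~\cite{Rk}. The
formulation there also permits penalties that depend on the cluster masses,
which we do not treat.

\begin{prop}\label{prop:reg}
Let $\bm C^*$ be any set of at most $k$ centroids with
$|\bm C^*_{S_j}|\le\kappa$ for all $j$. The output $\bm C$ of regularized
Rk-means satisfies
\[
 L(\bm X,\bm C,w)+\Omega(\bm C)\le
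 \bigl(\sqrt\alpha+\sqrt\gamma+\sqrt{\alpha\gamma}\bigr)^2
 \bigl(L(\bm X,\bm C^*,w)+\Omega(\bm C^*)\bigr).
\]
\end{prop}
\begin{proof}
Define $A,B,Y,Z$ as before. Compare the $j$th call with $\bm C^*_{S_j}$ and the
last call with $\bm C^*$. After summing over $j$ and dropping the terms
$\Omega_j(\bm C_j)\ge0$, we get
\[
 \norm{A-Y}^2\le\alpha\bigl(\norm{A-B}^2+\Omega(\bm C^*)\bigr),\qquad
 \norm{Y-Z}^2+\Omega(\bm C)\le\gamma\bigl(\norm{Y-B}^2+\Omega(\bm C^*)\bigr).
\]
Append a constant column to each matrix, with entries $0$ for $A$ and $Y$,
$\sqrt{\Omega(\bm C^*)}$ for $B$, and $\sqrt{\Omega(\bm C)}$ for $Z$. As the
weights sum to $1$, the enlarged matrices satisfy
$\norm{A-Y}^2\le\alpha\norm{A-B}^2$ and $\norm{Y-Z}^2\le\gamma\norm{Y-B}^2$.
Hence \eqref{eq:chain} holds for them, and squaring it gives the claim.
\end{proof}

The ratio in \cite[Proposition~3.5]{Rk} is $2\alpha+4\gamma+4\alpha\gamma$. Ours
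is never larger, by the Cauchy--Schwarz inequality and
$\frac12+\frac14+\frac14=1$. For exact subroutines the two ratios are $10$
and $9$.

\section{A worst-case instance}\label{sec:tight}

One might hope to bypass a triangle inequality in \eqref{eq:chain}, say by an
orthogonality argument, and so lower the constant. We now rule this out for
exact subroutines. The proofs above do not depend on this section. We certify
the optimality of each call with the following lemma.

\begin{lmm}\label{lmm:pairs}
Consider $2k-1$ points of unit weight at mutual distances at least $\delta$,
containing $k-1$ disjoint pairs at distance exactly $\delta$. The midpoints of
these pairs and the remaining point form an optimal $k$-means solution.
\end{lmm}
\begin{proof}
A cluster of $n\ge1$ points costs at least
$\frac1n\sum_{\{\bm p,\bm q\}}\norm{\bm p-\bm q}^2\ge(n-1)\delta^2/2$, where the
sum is over its unordered pairs. So a partition into at most $k$ clusters costs
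at least $(k-1)\delta^2/2$. The stated solution attains this value.
\end{proof}

\begin{prop}
For every $k\ge2$ there are an instance with $d=m=2$ and $\kappa=k$, and a
choice of optimal solutions in all three calls, for which
\[
 \frac{L(\bm X,\bm C,w)}{\opt(\bm X,w)}\ge\frac{9(2k-3)}{2k+18}.
\]
Thus the constant $9$ in Theorem~\ref{thm:main} cannot be lowered.
\end{prop}
\begin{proof}
Scaling the weights does not affect the ratio, so we use unit weights. Put
$h_i=2(-1)^i$ and
\[
 \bm X=\{(0,h_1)\}\cup\{(4i+1,h_i),\ (4i-1,-h_i):1\le i\le k-1\}.
\]
The first coordinates are $0,3,5,7,\dots,4k-3$. By Lemma~\ref{lmm:pairs} with
$\delta=2$, the set $\bm C_1=\{0,4,\dots,4k-4\}$ is optimal for them. Any
$\bm C_2$ containing $\pm2$ is optimal for the second coordinates. The occupied
grid points are then $(0,h_1)$ and $(4i,\pm2)$ for $1\le i\le k-1$, each of
weight $1$. Apply Lemma~\ref{lmm:pairs} with $\delta=4$ to the disjoint pairs
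$\{(4i-4,h_i),(4i,h_i)\}$. It shows that
\[
 \bm C=\{(4i-2,h_i):1\le i\le k-1\}\cup\{(4k-4,h_k)\}
\]
is optimal for the grid.

The data lie on two horizontal lines at distance $4$. On the line of height
$h_i$, the midpoints in $\bm C$ have first coordinate $4i-2$ modulo $8$. The
data points on that line, other than $(0,h_1)$, have first coordinate $4i+1$ or
$4i+3$ modulo $8$, so they are at distance at least $3$ from every midpoint.
Only $(4k-5,h_k)$ is at distance less than $3$ from the last centroid. Hence
$L(\bm X,\bm C,w)\ge9(2k-3)$.

On the other hand, the $k$ centroids $(4i+2,h_i)$, $0\le i\le k-1$, serve
$(0,h_1)$ at cost $20$ and every other data point at cost $1$. Hence
$\opt(\bm X,w)\le2k+18$.
\end{proof}

\section{Conclusion}

Rk-means rounds the data matrix twice, and a single optimal clustering is a
competitor in both rounds. Together with the triangle inequality, this gives the
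approximation theorem of~\cite{Rk}, its $\ell_p^p$ version, and a sharper bound
for penalized centroids. The constant is best possible when $\alpha=\gamma=1$.
We have not determined whether it is best possible for every pair
$(\alpha,\gamma)$.

\begin{thebibliography}{99}

\bibitem{BZD} C. Boutsidis, A. Zouzias and P. Drineas.
Random projections for $k$-means clustering. NIPS 2010. arXiv:1011.4632.

\bibitem{Chen} J. Chen, Q. Yang, R. Huang and H. Ding.
Coresets for relational data and the applications. NeurIPS 2022.
arXiv:2210.04249.

\bibitem{Cohen} M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu.
Dimensionality reduction for $k$-means clustering and low rank approximation.
STOC 2015. arXiv:1410.6801.

\bibitem{Rk} R. Curtin, B. Moseley, H. Q. Ngo, X. Nguyen, D. Olteanu and
M. Schleich. Rk-means: Fast clustering for relational data. AISTATS 2020.
Numbering follows arXiv:1910.04939.

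\bibitem{Ding} H. Ding, Y. Liu, L. Huang and J. Li.
$K$-means clustering with distributed dimensions. ICML 2016, PMLR 48,
1339--1348.

\bibitem{EKPU} H. Eisenmann, F. Krahmer, M. Pfeffer and A. Uschmajew.
Riemannian thresholding methods for row-sparse and low-rank matrix recovery.
arXiv:2103.02356.

\bibitem{ES} A. Esmailpour and S. Sintos.
Improved approximation algorithms for relational clustering. arXiv:2409.18498.

\bibitem{Guha} S. Guha, A. Meyerson, N. Mishra, R. Motwani and L. O'Callaghan.
Clustering data streams: Theory and practice.
IEEE Trans. Knowl. Data Eng. 15 (2003), 515--528.

\bibitem{Li} Z. Li, T. Wang and N. Li.
Differentially private vertical federated clustering. arXiv:2208.01700.

\bibitem{Moseley} B. Moseley, K. Pruhs, A. Samadian and Y. Wang.
Relational algorithms for $k$-means clustering. arXiv:2008.00358.

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}.
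Springer, 2009.

\bibitem{ZA} Z. Zhou and A. A. Amini.
Analysis of spectral clustering algorithms for community detection: the general
bipartite setting. arXiv:1803.04547.

\end{thebibliography}
\end{document}
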